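\documentclass[a4paper,10pt]{amsart}
\usepackage[english]{babel}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{lemma}{section}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bu}{\bs u}
\newcommand{\bq}{\bs q}
\newcommand{\be}{\bs e}
\newcommand{\bg}{\bs g}
\newcommand{\bv}{\bs v}
\newcommand{\bw}{\bs w}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Elliptic}{Elliptic}

\title[A short proof for elliptic AMP]{A short proof of density evolution for
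elliptic Approximate Message Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gueddari, Hachem and Najim identified the limiting empirical distribution of a
fixed number of Approximate Message Passing (AMP) iterates driven by a Gaussian
elliptic matrix. The activation functions are Lipschitz, with almost everywhere
continuous derivatives. The inputs are independent of the matrix, and their
empirical distribution converges completely in a Wasserstein space of order
$r\ge2$.

We give a short, self-contained proof of this theorem, with the same mode of
convergence and without its non-degeneracy assumption. The matrix is sampled in a
basis chosen by the algorithm, and one characteristic function computation replaces
Bolthausen's conditioning argument. After a single law of large numbers, the
induction is deterministic and inverts no covariance matrix. A separate tail
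estimate is needed only when $r>2$ and the limiting covariance is singular.
\end{abstract}

\maketitle

\section{Introduction}

Approximate Message Passing (AMP) algorithms alternate multiplication by a large
random matrix with a componentwise nonlinearity. A corrective term makes the
iterates asymptotically Gaussian, and their covariance is given by the Density
Evolution (DE) equations \cite{DMM09,BM11,Bol14}.

Motivated by large Lotka-Volterra systems, Gueddari, Hachem and Najim extended this
description from symmetric to elliptic Gaussian matrices \cite[Theorem~1]{GHN24}.
The purpose of this article is to give a simpler proof of their theorem.

\subsection*{A primer on elliptic AMP}

\begin{definition}\label{def:elliptic}
Let $\rho\in[-1,1]$. We write $M\sim\Elliptic(n,\rho)$ if $M$ is an $n\times n$
centered Gaussian matrix whose diagonal entries and pairs $(M_{ij},M_{ji})$, $i<j$,
are all independent, with
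\[
\EE M_{ii}^2=1+\rho,\qquad \EE M_{ij}^2=1,\qquad \EE M_{ij}M_{ji}=\rho
\qquad(i\ne j).
\]
\end{definition}

The value $\rho=1$ gives the Gaussian Orthogonal Ensemble (GOE). Take
$\sqrt n A\sim\Elliptic(n,\rho)$, an initial vector $\bu^0\in\RR^n$, a parameter
matrix $B\in\RR^{n\times p}$ and activation functions $h_t:\RR^{1+p}\to\RR$, which
act row by row. The elliptic AMP recursion is
\begin{equation}\label{eq:AMP}
\bu^{t+1}=A\bq^t-\rho\,d_t\,\bq^{t-1},\qquad
\bq^t=h_t(\bu^t,B),\qquad
d_t=\frac1n\sum_{i\in[n]}\partial_1h_t(u^t_i,B_{i,*}),
\end{equation}
for $t\ge0$, with $\bq^{-1}=0$. The vector $-\rho\,d_t\,\bq^{t-1}$ is the
\emph{Onsager term}.

\subsubsection*{Density Evolution equations}
Let $(\bar u,\bar{\bs b})$ follow the limiting distribution of the rows of
$(\bu^0,B)$, and put $Z_0=\bar u$. The matrices $R^t\in\RR^{t\times t}$ are defined
recursively, for $t\ge0$, by
\begin{equation}\label{eq:DE}
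R^{t+1}_{ij}=\EE\left[h_{i-1}(Z_{i-1},\bar{\bs b})\,h_{j-1}(Z_{j-1},\bar{\bs b})\right],
\qquad i,j\in[t+1],
\end{equation}
where $(Z_1,\dots,Z_t)\sim\cN(0,R^t)$ is independent of $(\bar u,\bar{\bs b})$.
Suppose that the inputs are independent of $A$ and converge in a Wasserstein space,
and that each $h_t$ is Lipschitz with $\partial_1h_t$ almost everywhere continuous.
Theorem~\ref{th:main} then states that, for fixed $k$, the empirical distribution of
$(\bu^1,\dots,\bu^k)$ tends to $\cN(0,R^k)$.

\subsubsection*{About the literature}
The proof in \cite{GHN24} extends Bolthausen's conditioning argument
\cite{Bol14,BM11} to elliptic matrices, by an induction on conditional laws. It then
expands each iterate over the previous ones by means of pseudo-inverses, and
isolates five error terms. For the probabilistic induction that controls them, it
relies on \cite[Section~6]{FVRS22}. The later work \cite{GHN25} covers far more
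general matrices by combinatorial methods. It deals with convergence in probability,
bounded inputs and deterministic Onsager coefficients, so it does not contain
Theorem~\ref{th:main}.

Our starting point is a known idea: orthonormalize the vectors $\bq^t$ and attach a
fresh Gaussian vector to each new direction. Lu \cite{Lu21} used it to simulate
dynamics on i.i.d.\ Gaussian, GOE and Haar matrices. Li and Wei \cite{LW22} obtained
in this way a decomposition of AMP for spiked GOE matrices, of which our identity
\eqref{eq:key} is an elliptic counterpart. Chen, Shen and Xu \cite{CSX26} treat
rectangular i.i.d.\ Gaussian matrices and, as we do, build the matrix from the
Gaussian vectors. Reeves \cite{Ree25} gives a self-contained derivation of AMP for
the GOE from a related coupling. His error bounds combine concentration with a
stability estimate, and assume a positive definite covariance. The last three works
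provide finite-sample bounds, which we do not attempt. The use of Gaussian
integration by parts to cancel the Onsager term is also classical \cite{BM11}.

\subsection*{What makes the proof short}
Three steps distinguish the argument from those above.
\begin{itemize}
\item[-] The usual recipe for sampling an elliptic matrix remains exact in any basis
whose next vector depends only on the past (Proposition~\ref{prop:sampling}). The
proof is the exponential martingale argument familiar from L\'evy's characterization
of Brownian motion. It computes no conditional law of the matrix given the iterates,
and it treats all $\rho\in[-1,1]$ at once.
\item[-] The coordinates of $\bq^t$ in this basis are random, but they stay in a
bounded subset of $\RR^k$. We fix the outcome and pass to a subsequence along which
they converge. This replaces both the residual estimates and the inversion of Gram
matrices. Singular covariances require no perturbation of the algorithm, as is done
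in \cite{JM13,BMN20}.
\item[-] These two steps prove the theorem if $r=2$ or if $R^k$ is invertible. In the
remaining case only uniform integrability is missing. It follows from Gaussian
concentration and permutation symmetry (Proposition~\ref{prop:tails}). Moment bounds
for the coordinates of AMP iterates were obtained in \cite{CL21} by differentiating
the recursion.
\end{itemize}
No result from the AMP literature is used in the proof.

\subsection*{Outline of the article}
Section~\ref{sec:AMP} contains the textbook facts that we need, the assumptions and
the theorem. Section~\ref{sec:proof} contains the proof. The ecological applications
in \cite{GHN24} use only the statement of the theorem and are not revisited.

\subsection*{Main notations and definitions}
We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$, and $\cL(Y)$ for the law of $Y$. The
symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the
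Frobenius norm. For $\bv\in\RR^n$ and $s\ge2$, put
\[
\|\bv\|_{s,n}=\Big(\frac1n\sum_{i\in[n]}|v_i|^s\Big)^{1/s},
\qquad\text{so that}\qquad \|\bv\|_{s,n}\le n^{-1/s}\|\bv\|.
\]
If $V$ has $n$ rows $V_{i,*}$, then $\mu^V=\frac1n\sum_i\delta_{V_{i,*}}$. Several
superscripts stand for the matrix obtained by placing them side by side. The inputs
are gathered in $X=(\bu^0,B)$, with rows $x_i$, and $\bar x=(\bar u,\bar{\bs b})$.
The index $n$ is usually omitted. The letter $C$ denotes constants that do not
depend on $n$ and may change from line to line.

\section{AMP for random elliptic matrices}\label{sec:AMP}

\subsection{Background}

\subsubsection*{Wasserstein spaces}
Let $\cP_r$ be the set of probability measures on a Euclidean space that have a
finite moment of order $r$. It is equipped with the Wasserstein distance $\cW_r$.

\begin{lemma}[{\cite[Definition~6.8 and Theorem~6.9]{Vil09}}]\label{lem:W}
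For $\mu_n,\mu\in\cP_r$, the following are equivalent:
\begin{enumerate}
\item $\cW_r(\mu_n,\mu)\to0$;
\item $\mu_n\to\mu$ weakly, and $\|y\|^r$ is uniformly integrable with respect to
$(\mu_n)$;
\item $\int\varphi\,d\mu_n\to\int\varphi\,d\mu$ for every continuous
$\varphi(y)=O(1+\|y\|^r)$.
\end{enumerate}
\end{lemma}

Uniform integrability may be checked one coordinate at a time. Convergence in $\cP_r$
is preserved by Lipschitz maps. The limit of $\mu^V$ in $\cP_r$ does not change if
one adds to a column of $V$ a vector with $\|\bv\|_{r,n}\to0$. Finally, weak
convergence implies $\int\varphi\,d\mu_n\to\int\varphi\,d\mu$ for every bounded Borel
$\varphi$ that is continuous $\mu$-almost everywhere \cite[Theorem~2.7]{Bil99}.

\subsubsection*{Complete convergence}
Random measures $\mu_n$ converge to $\mu$ \emph{completely} in $\cP_r$ if
$\sum_n\PP(\cW_r(\mu_n,\mu)>\varepsilon)<\infty$ for all $\varepsilon>0$. This
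property depends only on the law of each $\mu_n$. By the Borel-Cantelli lemmas, it
implies almost sure convergence, and is equivalent to it when the $\mu_n$ are
independent.

\subsubsection*{Two Gaussian inequalities}
These are used only in Section~\ref{subsec:tails}. Let $W$ be an $n\times n$ matrix
with independent $\cN(0,1)$ entries, and let $f$ be real-valued and $L$-Lipschitz for
the Frobenius norm. Then, for $y>0$,
\begin{equation}\label{eq:gauss}
\PP\big(f(W)-\EE f(W)\ge y\big)\le e^{-y^2/(2L^2)}
\qquad\text{and}\qquad
\PP\big(\|W\|>3\sqrt n\big)\le e^{-n/2};
\end{equation}
see \cite[Theorem~5.6]{BLM13} and \cite[Theorem~II.13]{DS01}.

\subsection{Assumptions}
Fix an integer $p$, a real number $r\ge2$ and $\rho\in[-1,1]$. We keep the labels of
\cite{GHN24}, which is why the list skips (A4).
\begin{itemize}
\item[(A1)] $\sqrt nA\sim\Elliptic(n,\rho)$.
\item[(A2)] $X$ is independent of $A$, and $\mu^X\to\cL(\bar x)$ completely in
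$\cP_r(\RR^{1+p})$.
\item[(A3)] Each $h_t$ is Lipschitz.
\item[(A5)] Each $\partial_1h_t$ is continuous outside a null set of
$\mathrm{Lebesgue}\otimes\cL(\bar{\bs b})$.
\end{itemize}
As usual, $\partial_1h_t$ is a bounded Borel function that equals the derivative in
the first variable wherever the latter exists. In particular, the coefficients $d_t$
are bounded.

\subsection{Main result}

\begin{theorem}\label{th:main}
Assume (A1), (A2), (A3) and (A5), and fix $k\ge1$. Let $\bu^1,\dots,\bu^k$ be given
by \eqref{eq:AMP} and $R^k$ by \eqref{eq:DE}. Let $(Z_1,\dots,Z_k)\sim\cN(0,R^k)$ be
independent of $(\bar u,\bar{\bs b})$. Then
\begin{equation}\label{eq:main}
\mu^{\bu^0,B,\bu^1,\dots,\bu^k}\ \xrightarrow[n\to\infty]{\cP_r(\RR^{1+p+k})}\
\cL(\bar u,\bar{\bs b},Z_1,\dots,Z_k)\qquad\text{(completely).}
\end{equation}
\end{theorem}

Dropping the first coordinate gives \cite[Theorem~1]{GHN24}.

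\begin{remark}
Assumption (A4) of \cite{GHN24} asks that each $h_t(\cdot,\bar{\bs b})$ be
non-constant with positive probability. Its role there is to make $R^k$ invertible.
It still allows $R^1=0$, for instance when $h_0(u,\bs b)=u$ and $\bar u=0$. Singular
covariances must therefore be treated in order to cover the statement in full.
\end{remark}

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}

Section~\ref{subsec:elliptic} explains how to sample an elliptic matrix adaptively,
and Section~\ref{subsec:prep} runs the algorithm along this construction. Convergence
in $\cP_2$ is proved in Section~\ref{subsec:induction} and extended to $\cP_r$ in
Section~\ref{subsec:tails}.

\subsection{A preliminary result on elliptic matrices}\label{subsec:elliptic}

Let $\bg_1,\dots,\bg_n$ be independent $\cN(0,I_n)$ vectors, independent of $X$, and
let $\cF_t=\sigma(X,\bg_1,\dots,\bg_t)$. Call a random orthonormal basis
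$(\be_1,\dots,\be_n)$ \emph{predictable} if each $\be_t$ is $\cF_{t-1}$-measurable.
Given such a basis, put $\xi_{st}=\be_s^\top\bg_t$ and define the matrix $M$ by
\begin{equation}\label{eq:M}
\be_s^\top M\be_t=
\begin{cases}
\xi_{st}&\text{if }s>t,\\
\sqrt{1+\rho}\;\xi_{tt}&\text{if }s=t,\\
\rho\,\xi_{ts}+\sqrt{1-\rho^2}\;\xi_{st}&\text{if }s<t.
\end{cases}
\end{equation}
For the canonical basis, $M$ clearly satisfies Definition~\ref{def:elliptic}.

\begin{proposition}\label{prop:sampling}
For every predictable basis, $M\sim\Elliptic(n,\rho)$ and $M$ is independent of $X$.
\end{proposition}

\begin{proof}
Fix a deterministic matrix $T$ and put $\tau_{st}=\be_s^\top T\be_t$. Collecting the
coefficient of each $\xi_{st}$ gives $\tr(T^\top M)=\sum_t\bv_t^\top\bg_t$, where
\[
\bv_t=\sum_{s>t}(\tau_{st}+\rho\,\tau_{ts})\,\be_s+\sqrt{1+\rho}\;\tau_{tt}\,\be_t
+\sqrt{1-\rho^2}\,\sum_{s<t}\tau_{st}\,\be_s .
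\]
The first sum is the projection of $(T+\rho T^\top)\be_t$ on
$\{\be_1,\dots,\be_t\}^\perp$. Hence $\bv_t$ is $\cF_{t-1}$-measurable. Moreover,
\[
\sum_t\|\bv_t\|^2
=\sum_{s>t}\left[(\tau_{st}+\rho\,\tau_{ts})^2+(1-\rho^2)\,\tau_{ts}^2\right]
+(1+\rho)\sum_t\tau_{tt}^2
=\tr(T^\top T)+\rho\tr(T^2),
\]
which is deterministic. The variables
$\exp(\mathrm i\,\bv_t^\top\bg_t+\frac12\|\bv_t\|^2)$ are thus bounded and
$\cF_t$-measurable, with conditional mean $1$ given $\cF_{t-1}$. Their product has
conditional mean $1$ given $X$, that is,
\[
\EE\big[e^{\mathrm i\tr(T^\top M)}\,\big|\,X\big]
=\exp\Big(-\tfrac12\tr(T^\top T)-\tfrac\rho2\tr(T^2)\Big).
\]
The right-hand side depends neither on $X$ nor on the basis. Comparing with the
canonical basis concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}: the choice of the basis}\label{subsec:prep}

Since $\bg_t=\sum_s\xi_{st}\be_s$, definition \eqref{eq:M} can be rewritten as
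\begin{equation}\label{eq:column}
M\be_t=\bg_t+\rho\sum_{s<t}\xi_{ts}\,\be_s
+\big(\sqrt{1-\rho^2}-1\big)\sum_{s<t}\xi_{st}\,\be_s
+\big(\sqrt{1+\rho}-1\big)\,\xi_{tt}\,\be_t .
\end{equation}
The right-hand side involves only $\be_1,\dots,\be_t$ and $\bg_1,\dots,\bg_t$. We may
therefore build the basis and run \eqref{eq:AMP} with $A=M/\sqrt n$ at the same time.

Let $0\le t<n$. Suppose that $\be_1,\dots,\be_t$ have been chosen and that their span
contains $\bq^0,\dots,\bq^{t-1}$. Formula \eqref{eq:column} gives $M$ on this span,
so it determines $\bu^t$ and $\bq^t$, which are $\cF_t$-measurable. Define
$\be_{t+1}$ by a Gram-Schmidt step applied to $\bq^t$. If $\bq^t$ already lies in the
span, use instead the first canonical vector that does not.

This basis is predictable. By Proposition~\ref{prop:sampling}, the pair $(A,X)$ has
the law prescribed by (A1) and (A2). We carry out the construction independently for
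each $n\ge k$. \emph{It is then enough to prove that \eqref{eq:main} holds almost
surely.}

\subsubsection*{The main identity}
Introduce the $n\times k$ matrices
\[
E=[\be_1,\dots,\be_k],\qquad G=[\bg_1,\dots,\bg_k],\qquad
\Delta=ME-G-\rho\,EG^\top E .
\]
For $-1\le t<k$, write $\bq^t=\sqrt n\,E\ell^t$ with $\ell^t\in\RR^k$; thus
$\ell^{-1}=0$. Since $A\bq^t=ME\ell^t$, the recursion \eqref{eq:AMP} becomes, for
$0\le t<k$,
\begin{equation}\label{eq:key}
\bu^{t+1}=G\ell^t+\rho\sqrt n\,E\eta^t+\Delta\ell^t,
\qquad\text{where}\qquad
\eta^t=\frac1nG^\top\bq^t-d_t\,\ell^{t-1}.
\end{equation}
The first term will produce the Gaussian limit, and the other two will vanish. The
next lemma contains all the probability needed to see this.

\begin{lemma}\label{lem:LLN}
Let $\Gamma\sim\cN(0,I_k)$ be independent of $\bar x$. Almost surely,
\[
\|\Delta\|=O(\log n)\qquad\text{and}\qquad
\mu^{X,G}\to\cL(\bar x,\Gamma)\quad\text{in }\cP_r .
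\]
\end{lemma}

\begin{proof}
Column $t$ of $EG^\top E$ is $\sum_{s\le k}\xi_{ts}\be_s$. Comparing with
\eqref{eq:column}, we see that the terms $\xi_{ts}$ with $s<t$ cancel in $\Delta$.
Hence $\|\Delta\|\le C\max_{s\le t\le k}|\xi_{st}|$. For $s\le t$, the unit vector
$\be_s$ is independent of $\bg_t$, so $\xi_{st}\sim\cN(0,1)$. The first claim follows
from the Borel-Cantelli lemma.

An average of $n$ independent centered variables with bounded fourth moments has a
fourth moment $O(n^{-2})$, and therefore tends to $0$ almost surely. Let $\varphi$ be
bounded and continuous, and put $\bar\varphi(x)=\EE\varphi(x,\Gamma)$. Apply this
fact, conditionally on $X$, to $\varphi(x_i,G_{i,*})-\bar\varphi(x_i)$. Together with
(A2), it gives $\int\varphi\,d\mu^{X,G}\to\EE\varphi(\bar x,\Gamma)$ almost surely.
Countably many such $\varphi$ suffice for weak convergence. The same fact shows that
$\frac1n\sum_i\|G_{i,*}\|^{2r}$ is almost surely bounded. With (A2), this provides
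the uniform integrability required by Lemma~\ref{lem:W}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}: a deterministic induction}
\label{subsec:induction}

Fix an outcome for which the conclusions of Lemma~\ref{lem:LLN} hold. In this
subsection, every object that depends on $n$ is deterministic, and $\EE$ acts on
$(\bar x,\Gamma)$ only. To prove convergence in $\cP_2$, it suffices to extract from
any subsequence a further one along which it holds with the limit in
\eqref{eq:main}.

We find, by successive extractions, vectors $\lambda^0,\dots,\lambda^{k-1}\in\RR^k$
with the following property. If $Y_0=\bar u$ and $Y_{s+1}=\Gamma^\top\lambda^s$, then
for $0\le t\le k$,
\begin{equation}\label{eq:H}\tag{$\mathfrak H_t$}
\ell^s\to\lambda^s\quad(0\le s<t)
\qquad\text{and}\qquad
\mu^{X,G,\bu^1,\dots,\bu^t}\to\cL(\bar x,\Gamma,Y_1,\dots,Y_t)\quad\text{in }\cP_2 .
\end{equation}
Lemma~\ref{lem:LLN} gives $(\mathfrak H_0)$. Assume \eqref{eq:H} for some $t<k$, and
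put $Q_s=h_s(Y_s,\bar{\bs b})$ for $s\le t$. Since the $h_s$ are Lipschitz,
Lemma~\ref{lem:W} yields
\begin{equation}\label{eq:gram}
(\ell^s)^\top\ell^t=\frac1n(\bq^s)^\top\bq^t\to\EE[Q_sQ_t]\quad(0\le s\le t)
\qquad\text{and}\qquad
\frac1nG^\top\bq^t\to\EE[\Gamma Q_t].
\end{equation}
Taking $s=t$ shows that $\ell^t$ is bounded. After one more extraction, it has a
limit $\lambda^t$.

We claim that $\eta^t\to0$. There are two cases.
\begin{itemize}
\item[-] If $t=0$ or $\lambda^{t-1}=0$, then $Q_t$ is independent of $\Gamma$, so
$\EE[\Gamma Q_t]=0$. Also $d_t\ell^{t-1}\to0$, because $d_t$ is bounded.
\item[-] Otherwise, $Y_t$ is a non-degenerate Gaussian variable independent of
$\bar{\bs b}$. By (A5) and \eqref{eq:H}, we have
$d_t\to\EE\,\partial_1h_t(Y_t,\bar{\bs b})$. Gaussian integration by parts, applied
conditionally on $\bar{\bs b}$, gives
\[
\EE[\Gamma Q_t]=\EE\big[\Gamma\,h_t(\Gamma^\top\lambda^{t-1},\bar{\bs b})\big]
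=\lambda^{t-1}\,\EE\,\partial_1h_t(Y_t,\bar{\bs b})=\lim d_t\,\ell^{t-1}.
\]
\end{itemize}
In both cases the claim follows from \eqref{eq:gram}. Since $\|G\|=O(\sqrt n)$,
identity \eqref{eq:key} now gives
\[
\|\bu^{t+1}-G\lambda^t\|_{2,n}
\le\frac{\|G\|}{\sqrt n}\,\|\ell^t-\lambda^t\|+\|\eta^t\|
+\frac{\|\Delta\|}{\sqrt n}\,\|\ell^t\|\ \longrightarrow\ 0 .
\]
By \eqref{eq:H}, the measure $\mu^{X,G,\bu^1,\dots,\bu^t,G\lambda^t}$ tends to
$\cL(\bar x,\Gamma,Y_1,\dots,Y_{t+1})$ in $\cP_2$. Replacing $G\lambda^t$ by
$\bu^{t+1}$ proves $(\mathfrak H_{t+1})$.

It remains to identify the limit. The vector $(Y_1,\dots,Y_k)$ is centered, Gaussian
and independent of $\bar x$. By \eqref{eq:gram},
\[
\EE[Y_{s+1}Y_{t+1}]=(\lambda^s)^\top\lambda^t
=\EE\big[h_s(Y_s,\bar{\bs b})\,h_t(Y_t,\bar{\bs b})\big],\qquad 0\le s,t<k .
\]
These are the equations \eqref{eq:DE}. By induction on $t$, the covariance of
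$(Y_1,\dots,Y_t)$ is therefore $R^t$, whatever the subsequence. This proves
convergence in $\cP_2$, and hence Theorem~\ref{th:main} for $r=2$.

\begin{remark}[invertible covariance]\label{rem:invertible}
If $R^k$ is invertible, the case $r>2$ follows at once. The matrix
$L=[\ell^0,\dots,\ell^{k-1}]$ satisfies $L^\top L\to R^k$. Hence
$\sqrt n\,E=[\bq^0,\dots,\bq^{k-1}]\,L^{-1}$ with $L^{-1}$ bounded for large $n$. Put
$\varepsilon_n=\max_{t<k}\|\bu^{t+1}-G\lambda^t\|_{r,n}$. By (A3) and
Lemma~\ref{lem:LLN}, we have $\|\bq^t\|_{r,n}=O(1+\varepsilon_n)$ and
$\|\Delta\ell^t\|_{r,n}=O(n^{-1/r}\log n)$. Identity \eqref{eq:key} then gives
$\varepsilon_n\le o(1)(1+\varepsilon_n)$. So $\varepsilon_n\to0$, and the convergence
holds in $\cP_r$.
\end{remark}

\subsection{Proof of Theorem~\ref{th:main}: end of proof}\label{subsec:tails}

We now treat every $r>2$, with no condition on $R^k$. Weak convergence is already
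known. By Lemma~\ref{lem:W} and (A2), it only remains to show that, almost surely,
$|y|^r$ is uniformly integrable with respect to the measures $\mu^{\bu^t}$, for each
$t\in[k]$.

\begin{proposition}\label{prop:tails}
Assume (A1)--(A3) and fix $t\ge1$. There is a constant $C$ such that, almost surely,
for all large $n$,
\begin{equation}\label{eq:tails}
\frac1n\sum_{i\in[n]}\big(|u_i^t|-C(1+\|x_i\|)\big)_+^{2r}\le C .
\end{equation}
\end{proposition}

This gives what we need. Indeed, $|u_i^t|^r\le C(1+\|x_i\|^r)+Cz_i^r$, where $z_i$ is
the positive part in \eqref{eq:tails}. The first term is uniformly integrable by
(A2), and so is the second, because its empirical second moment is bounded.

\begin{proof}[Proof of Proposition~\ref{prop:tails}]
Let $\mathcal X=\{X:\|X\|_F^2\le(1+\EE\|\bar x\|^2)\,n\}$. By (A2), almost surely
$X\in\mathcal X$ for all large $n$. We condition on $X$, and bound the probability
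that \eqref{eq:tails} fails by a summable sequence, uniformly in $X\in\mathcal X$.

This probability depends only on the law of $A$. We may thus take
$\sqrt nA=\cos\theta\,W+\sin\theta\,W^\top$, where $\sin2\theta=\rho$ and $W$ is as
in \eqref{eq:gauss}. In particular, $\PP(\|A\|>5)\le e^{-n/2}$.

\emph{Freezing the Onsager coefficients.}
Let $\Lambda$ be a deterministic bound on $|d_0|,\dots,|d_{t-1}|$. Let $\Pi$ be the
nearest point projection, for the Frobenius norm, on the closed convex set
$\{\|\cdot\|\le5\}$. It is $1$-Lipschitz and commutes with conjugation by permutation
matrices. For $c=(c_0,\dots,c_{t-1})\in[-\Lambda,\Lambda]^t$, let $U(A,X,c)$ be the
$t$-th iterate of \eqref{eq:AMP} with $\Pi(A)$ in place of $A$ and $c_s$ in place of
$d_s$. By (A3) and induction on the number of steps, for $X,X'\in\mathcal X$,
\begin{equation}\label{eq:lip}
\begin{gathered}
\|U(A,X,c)\|\le C\sqrt n,\\
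\|U(A,X,c)-U(A',X',c')\|\le
C\big(\sqrt n\,\|A-A'\|_F+\|X-X'\|_F+\sqrt n\,\|c-c'\|\big).
\end{gathered}
\end{equation}
Fix $c$ and write $U(A,X,c)=\bs m(X)+\bw$, where $\bs m(X)=\EE\,U(A,X,c)$.

\emph{The mean.}
Let $P$ be the matrix of the transposition of $i$ and $j$. Then
$U(PAP,PX,c)=PU(A,X,c)$, and $PAP$ has the law of $A$. Hence $m_j(X)=m_i(PX)$, and
\eqref{eq:lip} gives
\[
|m_i(X)|\le|m_j(X)|+C\|X-PX\|_F\le|m_j(X)|+C(\|x_i\|+\|x_j\|).
\]
Average over $j$, using $\|\bs m(X)\|\le C\sqrt n$ and $X\in\mathcal X$. This yields
$|m_i(X)|\le C(1+\|x_i\|)$.

\emph{The fluctuation.}
By \eqref{eq:lip}, the centered vector $\bw$ is a $C$-Lipschitz function of $W$.
Applying \eqref{eq:gauss} to $\pm w_i$ gives $\EE|w_i|^{2r}\le C$, and so
$\EE\|\bw\|_{2r,n}\le C$. Moreover, $\|\bw\|_{2r,n}$ is a $Cn^{-1/(2r)}$-Lipschitz
function of $W$. By \eqref{eq:gauss} again, for a large enough constant $C$,
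\[
\PP\big(\|\bw\|_{2r,n}>C\big)\le\exp(-n^{1/r}).
\]

\emph{Back to the true coefficients.}
Take a union bound over the $O(n^t)$ points $c$ of
$(n^{-1}\mathbb Z)^t\cap[-\Lambda,\Lambda]^t$. Outside an event of probability at most
$e^{-n/2}+Cn^t\exp(-n^{1/r})$, which is summable, we have $\|A\|\le5$ and
$\|\bw\|_{2r,n}\le C$ at all these points. In that case $\bu^t=U(A,X,d)$ with
$d=(d_0,\dots,d_{t-1})$. Choose a grid point $c$ with $\|c-d\|\le\sqrt t/n$. By
\eqref{eq:lip}, $\|\bu^t-U(A,X,c)\|\le C$. Therefore
$|u_i^t|\le C(1+\|x_i\|)+|w_i|$ for all $i$, which gives \eqref{eq:tails}.
\end{proof}

Thus \eqref{eq:main} holds almost surely for the construction of
Section~\ref{subsec:prep}. Since that construction is independent across $n$, the
convergence is complete, and Theorem~\ref{th:main} is proved.

\end{document}
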